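# Monadic Datalog Containment on Graphs with Excluded Topological Minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the query containment problem for monadic datalog on finite rooted structures whose Gaifman graphs exclude a fixed finite set of topological minors. We show that the problem is decidable if, and only if, the resulting graph class has bounded treewidth or is the class of all graphs. In particular, on rooted structures it is undecidable for planar graphs, for every proper minor-closed class of unbounded treewidth, and for every degree bound d ≥ 3. The decidable cases are 2EXPTIME-complete if the pathwidth is unbounded, and belong to EXPSPACE otherwise. Without a root, containment on the graphs embeddable in a closed surface is 2EXPTIME-complete for the sphere and undecidable for every other surface.

## 1 Introduction

Monadic datalog is a recursive query language whose query containment problem (QCP) is decidable at two extremes. On all finite structures, the problem is 2EXPTIME-complete by results of Cosmadakis et al. [8] and Benedikt et al. [2,3]. On finite labeled trees, Frochaux, Grohe, and Schweikardt [11], building on Gottlob and Koch [13], proved it EXPTIME-complete. The descendant-axis, whose complexity they left open, raises this to 2EXPTIME [12]. Bojańczyk, Murlak, and Witkowski [5] studied the problem on structures of bounded clique-width. All these decision procedures work with tree-like counterexamples. They do not cover the classes between the two extremes, such as planar graphs or graphs with an excluded minor.

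For monadic second-order logic (MSO) with edge-set quantification, Seese [18] proved that decidability on a class of graphs implies bounded treewidth. That argument defines a grid inside a given graph. It cannot work for the QCP, which is decidable on the class of all graphs. Any undecidability has to be extracted from the graphs that the class *forbids*.

Here we show that a single forbidden graph suffices. Like the trees of [11], our structures have a root, i.e., one distinguished element. We prove that the QCP is undecidable on every class that is closed under topological minors, has unbounded treewidth, and is not the class of all graphs. Together with upper bounds derived from [11], this settles decidability for all classes given by finitely many excluded topological minors, and hence for all minor-closed classes. On unordered trees, the root predicate can be eliminated [11]. We show that on planar graphs its removal makes the problem decidable, whereas on every closed surface other than the sphere the problem stays undecidable.

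Section 2 introduces the notation. Section 3 states the results and explains the main ideas. Complete proofs are given in the appendix.

## 2 Graphs and Monadic Datalog (mDatalog)

**Graphs.** Graphs are finite, simple, and undirected. A graph is *subcubic* if its maximum degree is at most 3. A graph H is a *topological minor* of G if G has a subgraph isomorphic to a subdivision of H. For a set ℋ of graphs, Forb(ℋ) is the class of graphs that have no member of ℋ as a topological minor. A *1-sum* of two disjoint graphs identifies one vertex of the first with one vertex of the second.

We use the following facts (cf. [10]).

- Every minor-closed class equals Forb(ℋ) for a finite ℋ [17].
- A subcubic graph is a minor of G iff it is a topological minor of G.
- Consequently, excluding a subcubic forest as a topological minor bounds the pathwidth [15], and excluding a subcubic planar graph bounds the treewidth [16].

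**Structures.** Structures are finite and relational. In the *Gaifman graph* of a structure, two distinct elements are adjacent if they occur in a common fact. A structure is *over* a graph class 𝒞 if its Gaifman graph belongs to 𝒞. It is *rooted* if it has a unary relation **root** containing exactly one element. Thus, **root** plays the role of one constant symbol.

**Monadic datalog queries.** An mDatalog query Q consists of a datalog program whose intensional predicates are unary, and an intensional *query predicate*. Programs contain no negation, inequalities, or constants. Viewed as a *unary* query, Q returns the elements for which the query predicate is derived. Viewed as a *Boolean* query, Q is true if there is such an element.

An *expansion* of Q is obtained from the query predicate by repeatedly replacing an intensional atom with the body of a rule for it, using fresh variables, until no intensional atom is left. We view expansions as structures. A Boolean query is true in 𝒜 iff one of its expansions maps homomorphically to 𝒜 (cf. [1]). In particular, truth is preserved under homomorphisms.

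## 3 Query Containment for Monadic Datalog on Classes of Graphs

For each fixed class 𝒞 of graphs we study the following problem.

> **The QCP on 𝒞**
>
> *Input:* Two mDatalog queries Q₁ and Q₂, of an arbitrary schema.
>
> *Question:* Does Q₁ ⊆ Q₂ hold on all rooted structures over 𝒞?

The *root-free QCP* is the restriction to queries that do not mention **root**.

The unary and Boolean versions reduce to each other by means of a fresh unary relation M. To pass from unary to Boolean queries, replace each query predicate P by P′(x) ← M(x), P(x). For the converse, use P′(x) ← M(x), P(y). We therefore work with Boolean queries throughout.

Our main result is the following.

**Theorem 1.** *Let 𝒞 be closed under topological minors. If 𝒞 has unbounded treewidth and is not the class of all graphs, then the QCP on 𝒞 is undecidable. This holds even if the schema consists of one binary relation and unary relations, and Q₂ is a union of queries of the form ∃x (c(x) ∧ c′(x)).*

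*Proof (sketch).* We reduce from Post's correspondence problem. The query Q₂ only forbids certain pairs of colours on the same element. The query Q₁ demands a fixed *frame*, chosen so that one small further addition would leave 𝒞. There are two cases.

1. Some subcubic graph is missing from 𝒞. By examining the crossings of a drawing of this graph one at a time, we find a frame with a hole that can hold any subcubic planar graph, but no pair of disjoint crossing paths. Inside the hole, Q₁ generates two paths that spell words. Each position sends a further path to the root, and this path must meet the other word at a position with the same letter. This forces certain projections of the two words to be subsequences of each other, and hence equal.

2. All subcubic graphs belong to 𝒞. Then we find a number d and a frame to which any graph of degree at most d can be attached, but no vertex with d+1 disjoint paths into the frame. Paths to the root turn this restriction into functional dependencies, which let Q₁ verify a solution directly. ∎

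If every element carries exactly one label from a given alphabet, as in [11], we can use the permitted colour sets as labels. In that setting, Theorem 1 therefore holds already for the emptiness problem.

We turn to the complexity of the remaining cases. The lower bound adapts a technique of Björklund, Martens, and Schwentick [4], which is also used in [2,12].

**Proposition 2.** *If 𝒞 contains all subcubic trees, then the root-free QCP on 𝒞 is 2EXPTIME-hard.*

This is consistent with the EXPTIME bound of [11]. There, the binary relations are fixed tree axes, whereas here only the Gaifman graph is restricted.

For bounded treewidth, mere decidability follows from Courcelle's work [9]. Translating the queries into mDatalog on tree decompositions and applying [11] gives the following bounds.

**Proposition 3.** *Let 𝒞 = Forb(ℋ) for a finite ℋ. If 𝒞 has bounded treewidth or is the class of all graphs, then the QCP on 𝒞 belongs to 2EXPTIME. If 𝒞 has bounded pathwidth, it belongs to EXPSPACE.*

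Combining these results yields the classification.

**Corollary 4.** *Let ℋ be a finite set of graphs. The QCP on Forb(ℋ) is*

*(a) in EXPSPACE, if ℋ contains a subcubic forest;*

*(b) 2EXPTIME-complete, if ℋ is empty, or contains a subcubic planar graph but no subcubic forest;*

*(c) undecidable, in all other cases.*

*In particular, the QCP on a minor-closed class is decidable iff the class has bounded treewidth or contains all graphs.*

*Proof.* The upper bounds follow from Proposition 3 and the facts in Section 2. The subcubic forests and the subcubic planar graphs are both closed under topological minors. So Forb(ℋ) contains all subcubic trees in case (b), and all subcubic planar graphs in case (c). Now apply Proposition 2 and Theorem 1, respectively. ∎

Without the root, the border of decidability moves.

**Theorem 5.**

*(a) Let 𝒞 = Forb(ℋ) for a finite ℋ. If 𝒞 contains K₂ and is closed under 1-sums, then the root-free QCP on 𝒞 is 2EXPTIME-complete. This applies to the planar graphs, and to the K_t-minor-free graphs for each t ≥ 3.*

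*(b) For every connected closed surface other than the sphere, the root-free QCP on the graphs embeddable in that surface is undecidable.*

**Open Questions.** We do not have a classification of the root-free QCP for all minor-closed classes. The exact complexities within case (a) of Corollary 4 also remain to be determined.

# APPENDIX

- Appendix A proves Theorem 1.
- Appendix B proves Proposition 2.
- Appendix C proves Proposition 3.
- Appendix D proves Theorem 5.

## A Undecidability: Proof of Theorem 1

Fix a class 𝒞 that is closed under topological minors, has unbounded treewidth, and omits some graph. By the facts in Section 2, 𝒞 contains all subcubic planar graphs.

### A.1 Colours and conflicts

An instance of Post's correspondence problem (PCP) is a finite family (uᵢ, vᵢ), i ∈ I, of pairs of non-empty words over an alphabet Γ. A *solution* is a non-empty sequence of indices for which the concatenation of the uᵢ equals the concatenation of the vᵢ. Solvability is undecidable [14].

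Our schemas consist of **root**, a binary relation E, and unary relations called *colours*. From a PCP instance we compute a query Q₁ and a set of *conflicting* pairs of distinct colours. The query Q₂ states that some element has two conflicting colours. A *witness* is a rooted structure over 𝒞 in which Q₁ is true and Q₂ is false. We will show that a witness exists iff the instance has a solution.

A coloured graph is viewed as a structure in which E is the symmetric edge relation. The *pattern* of a coloured graph is the conjunction of its colour and edge facts, with a variable x_v for each vertex v.

For a colour c and a unary predicate P, we write [c ▷ P] for the intensional predicate defined by

```
[c ▷ P](x) ← c(x), E(x,y), P(y)
[c ▷ P](x) ← c(x), E(x,y), [c ▷ P](y).
```

It states that a walk of c-coloured elements starts at x and ends next to an element satisfying P.

### A.2 Classes that omit a subcubic graph

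In this subsection we assume that some subcubic graph is not in 𝒞.

**The frame.** Consider a closed disc with four *terminals* s₀, s₁, e₀, e₁ on its boundary, in this cyclic order. A *patch* is a subcubic graph drawn without crossings in the disc. It must meet the boundary exactly in the terminals, and these must have degree at most 2.

If a graph F contains the terminals, a *cross* on F consists of two disjoint paths, from s₀ to e₀ and from s₁ to e₁, that meet F only in their ends.

**Lemma 6.** *There is a graph F containing the four terminals such that*

*(i) gluing any patch to F along the terminals yields a graph in 𝒞, and*

*(ii) no graph in 𝒞 contains F together with a cross on F.*

*Proof.* Let K ∉ 𝒞 be subcubic. Draw K in the plane with straight edges in general position, and surround its crossings by small disjoint discs D₁, …, D_m. Subdivide the edges where they meet the boundaries of these discs, and delete the two crossing edges inside each disc. Each disc now has four terminals of degree 1.

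Call j ∈ {0, …, m} *safe* if we obtain a graph in 𝒞 whenever we restore the crossing edges in D₁, …, D_j and insert arbitrary patches into D_{j+1}, …, D_m. Then 0 is safe, because the resulting graphs are subcubic and planar. The number m is not safe, because the resulting graph is a subdivision of K.

Choose j such that j−1 is safe and j is not. Fix patches for D_{j+1}, …, D_m which show that j is not safe. Let F be obtained by inserting these patches, restoring the crossing edges in D₁, …, D_{j−1}, and leaving D_j empty. Its terminals are those of D_j.

Statement (i) holds because j−1 is safe. Adding the edges s₀e₀ and s₁e₁ to F gives a graph outside 𝒞. Any graph containing F and a cross has this graph as a topological minor, which proves (ii). ∎

Let W be the graph whose vertices are the four terminals and m₀, m₁, t₀, t₁, z, and whose edges are

- those of the path s₁ m₀ t₁ t₀ m₁ s₀,
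- m₀e₀ and m₁e₁, and
- the edges from z to e₀, m₀, t₁, t₀, m₁, e₁.

We call the path m₀ t₁ t₀ m₁ the *fence*. Draw W in the disc with s₁ and e₀ at the upper left and right, and s₀ and e₁ at the lower left and right. The fence runs vertically through the middle, with z to its right. The empty region to its left is the *window*. Exchanging the indices 0 and 1 is an automorphism of W.

Turn W into a patch by replacing each vertex v with a small tree T_v. For a terminal v, one vertex of T_v serves as the terminal. For k ∈ {0,1} and v ∈ {s_k, t_k, m_k}, we give T_v an extra leaf inside the window, the *socket* of v.

The *frame* is F with this patch glued in. All vertices of T_v get the colour v, and each non-terminal vertex of F gets a colour of its own. These are the *frame colours*. Fix a vertex r of T_z. The frame depends only on 𝒞.

**The words.** Let Δ₁ = I ∪ {#} and Δ₂ = Γ ∪ {§} be disjoint. For a word u over Γ, let û be obtained by inserting § after every letter. Put

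L₀ = { i # ûᵢ : i ∈ I }⁺ and L₁ = { i # v̂ᵢ : i ∈ I }⁺.

The PCP instance is solvable iff some w₀ ∈ L₀ and w₁ ∈ L₁ have equal projections to Δ₁ and equal projections to Δ₂. In each such projection, consecutive letters are distinct.

Let S₀ be the set of letter occurrences in the words i # ûᵢ, and define a disjoint set S₁ from the words i # v̂ᵢ. We call these occurrences *states*, and write ℓ(q) for the letter of state q. The first occurrence in a word is *initial*, and the last one is *final*. Write q → q′ for q, q′ ∈ S_k if q′ directly follows q in its word, or if q is final and q′ is initial. The →-sequences from an initial to a final state of S_k spell exactly the words of L_k.

**The queries.** The colours are the frame colours, the states, and the pairs (k,a) with k ∈ {0,1} and a ∈ Δ₁ ∪ Δ₂. The conflicts are as follows.

1. A frame colour conflicts with every other colour.
2. Distinct states conflict.
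3. The colour (k,a) conflicts with all states in S_k, and with all q ∈ S_{1−k} such that ℓ(q) ≠ a.
4. The colours (k,a) and (k,a′) conflict if a and a′ are distinct letters of the same Δ_j.

For a fence vertex c, let Door_c be [c ▷ [z ▷ **root**]]. Let Rung_{k,a} be [(k,a) ▷ Door_{m_k}]. For each k ∈ {0,1} and q ∈ S_k, with a = ℓ(q), the program of Q₁ contains the rules

```
Track_q(x) ← q(x), E(x,x'), Track_q(x')
Track_q(x) ← q(x), E(x,y), Rung_{k,a}(y), E(x,x'), Track_{q'}(x')   if q → q'
Track_q(x) ← q(x), E(x,y), Rung_{k,a}(y), E(x,x'), Door_{t_k}(x')   if q is final
Start_k(x) ← E(x,y), Track_q(y)                                     if q is initial.
```

The query predicate is defined by a single rule. Its body consists of the pattern of the frame, the atom **root**(x_r), and, for k = 0, 1, the atom Start_k at the variable for the socket of s_k.

**Lemma 7.** *If the PCP instance is solvable, then there is a witness.*

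*Proof.* Take words w₀ ∈ L₀ and w₁ ∈ L₁ with equal projections. Start with the frame, rooted at r. In the window, draw two horizontal paths, track 1 above track 0. Track k has one vertex for each position of w_k, coloured with the corresponding state. Join its left end to the socket of s_k and its right end to the socket of t_k.

Above track 1, draw a path of m₀-coloured vertices, one for each position of w₁. Join each of them to its position, and join one end of the path to the socket of m₀. Do the same below track 0 with the colour m₁.

For j = 1, 2 and each p, connect the p-th Δ_j-position of track 0 to the p-th Δ_j-position of track 1 by a straight segment. Segments belonging to the same j are disjoint. Put a vertex at every crossing of two segments. If the ends of a segment carry the letter a, colour its inner vertices with both (0,a) and (1,a), its upper end with (0,a), and its lower end with (1,a). No conflict arises.

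The positions and the crossings have degree 4. Split each of them into two adjacent vertices, both of which inherit all its colours. At a crossing, each half receives two consecutive edges. At a position, the first half receives the incoming track edge and the edge to the m₀- or m₁-coloured path. The second half receives the outgoing track edge and the segment.

The part inside the disc is now a patch, so the graph belongs to 𝒞 by Lemma 6(i). From the second half of a position with letter a on track k, a (k,a)-coloured path follows the segment, passes through the opposite position, and reaches the m_k-coloured path. Hence all required Rung facts hold, and Q₁ is true. ∎

**Lemma 8.** *If there is a witness, then the PCP instance is solvable.*

*Proof.* Fix a witness and a match of the rule for the query predicate. The vertices of F have pairwise conflicting colours, so the match embeds F into the Gaifman graph.

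For each vertex v of W, let V_v be the connected component of the v-coloured elements that contains the image of T_v. These sets are pairwise disjoint and avoid the non-terminal vertices of F. The root lies in V_z.

Contract each V_v to a vertex v. The resulting graph G contains F ∪ W. It has no cross on F, since such a cross could be routed through the connected sets V_v to give a cross in the witness, contrary to Lemma 6(ii). Call a path of G *free* if its inner vertices avoid F ∪ W.

*Claim 1. There is no free path from s₀ or s₁ to z.*

A free path from s_k to z extends to e_k. The path from s_{1−k} along the whole fence to e_{1−k} is disjoint from it. Together they form a cross.

*Claim 2. If x comes strictly before y on the fence m₀ t₁ t₀ m₁, there are no disjoint free paths from s₀ to x and from s₁ to y.*

Otherwise, extend the first path along the fence to m₀ and then to e₀. Extend the second along the fence to m₁ and then to e₁. This gives a cross.

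Now take a smallest derivation of the Start_k fact. Its chain of Track facts has no repetitions. As every element has at most one state, the elements of this chain form a path R_k, which begins next to s_k. The applications of the second and third Track rules divide R_k into *blocks*, whose states spell a word w_k ∈ L_k. The paths R₀ and R₁ are disjoint by conflict 2.

Next to the last element of a block with letter a begins a path of (k,a)-coloured elements, which we call the block's *rung*. By conflict 3, the rung avoids R_k. By conflict 1, the paths R_k and all rungs avoid F ∪ W.

Each of these paths ends next to an element satisfying some Door_c. This element must lie in V_c. Otherwise, its c-coloured walk would avoid V_c, and hence F ∪ W, and would end next to V_z. That would give a free path from s_k to z, contradicting Claim 1. Thus R_k ends next to t_k, and its rungs end next to m_k.

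Let p be the last element of a block of R₀. Its rung meets R₁, for otherwise we would have disjoint free paths from s₀ to m₀ and from s₁ to t₁, contradicting Claim 2. Let φ(p) be the first element of the rung that lies on R₁. By conflict 3, the blocks of p and φ(p) have the same letter.

Fix j ∈ {1,2}. Let p and p′, in this order, be the last elements of two blocks of R₀ that are consecutive among the blocks with letters in Δ_j. Their letters differ. So their rungs are disjoint by conflict 4, and φ(p) and φ(p′) lie in different blocks. Suppose that φ(p′) comes before φ(p) on R₁. Then the following two free paths are disjoint:

- from s₀ along R₀ to p, along its rung to φ(p), and along R₁ to t₁;
- from s₁ along R₁ to φ(p′), backwards along the rung to p′, and along R₀ to t₀.

This contradicts Claim 2. Hence φ(p) comes before φ(p′).

It follows that the Δ_j-projection of w₀ is a subsequence of the Δ_j-projection of w₁. Exchanging the indices 0 and 1 gives the converse. The projections are therefore equal for both j, and the instance is solvable. ∎

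### A.3 Classes that contain all subcubic graphs

We now assume that 𝒞 contains all subcubic graphs. Since 𝒞 omits some graph, there is a largest d ≥ 3 such that 𝒞 contains all graphs of maximum degree at most d.

**The frame.** Let F be a graph with distinguished vertices p₀, …, p_d, its *ports*. A *fan* at a vertex x outside F consists of d+1 paths from x, one to each port, that share only x and meet F only in their ends.

**Lemma 9.** *There is a graph F with ports p₀, …, p_d of degree 1 such that*

*(i) adding new vertices, and edges among new vertices and ports, yields a graph in 𝒞, provided that the new vertices and the ports end up with degree at most d, and*

*(ii) no graph in 𝒞 contains F together with a fan.*

*Proof.* Among the graphs outside 𝒞 of maximum degree d+1, take one with the fewest vertices of degree d+1. Subdivide each edge once. The result K is still outside 𝒞. Obtain F by deleting one vertex of degree d+1, and let its former neighbours be the ports.

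A graph as in (i) has maximum degree at most d+1 and fewer vertices of degree d+1 than K. So it belongs to 𝒞. A graph as in (ii) would contain a subdivision of K. ∎

The *frame* consists of F and two new adjacent vertices z and z′. Join z to p₂, …, p_d. Join z′ to p₀, to p₁, and to all pᵢ with 3 ≤ i ≤ d−1. Both new vertices have degree d. Each frame vertex gets its own colour, which we denote by the vertex itself.

**The types.** Let B be obtained from K₃,₃ by subdividing each edge four times. Number the four new vertices of each edge by 0, 1, 2, 3. The six original vertices are *branch vertices*. For a vertex b of B, let J(b) consist of 4, …, d and, if b is numbered, the number of b.

**Lemma 10.** *Let b and b′ be adjacent in B. There are four paths from b, possibly of length 0, that end in vertices numbered 0, 1, 2, 3, respectively. Two of them have b′ as their second vertex, and the paths are disjoint apart from b and this shared vertex.*

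*Proof.* Suppose that b is a branch vertex. One path stops at b′, and a second stops at the vertex after b′. The other two follow the remaining subdivided edges at b to the missing numbers.

Suppose that b is numbered. Use the path of length 0 for its number. A second path leaves b away from b′, passes the branch vertex on that side, and enters another subdivided edge, where it can stop at any required number. If b′ is a branch vertex, the last two paths pass through b′ into its other two subdivided edges. Otherwise, one path stops at b′, whose number differs from that of b. The last path then continues through b′ and the next branch vertex into another subdivided edge. ∎

Fix a vertex o of B numbered 0, and a spanning tree of B. Exactly four edges lie outside this tree. Orient each of them and complete it, by tree paths, to a closed walk from o to o. Call these four walks f, g, h, and n.

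**The queries.** We use the frame colours, *lead colours* λ₀, …, λ_d, and the vertices of B, called *types*. Any two of these colours conflict. In addition, the letters in Γ ∪ {⊣}, where ⊣ ∉ Γ, are colours that conflict only with one another.

Let Lead_i be [λᵢ ▷ Port_i], where

```
Port_i(x) ← p_i(x), E(x,y), root(y)                       for i ≥ 2
Port_i(x) ← p_i(x), E(x,y'), z'(y'), E(y',y), root(y)     for i = 0, 1.
```

Let N be the number of vertices of B. For each type b and each j < N, we include the rules

```
Good_b^0(x)     ← b(x),         ⋀_{i ∈ J(b)}         ( E(x,y_i), Lead_i(y_i) )
Good_b^{j+1}(x) ← Good_b^0(x),  ⋀_{c adjacent to b}  ( E(x,y_c), Good_c^j(y_c) ).
```

We write Good_b for Good_b^N. If Good_b(x) holds, then every path of B starting at b *lifts* to a path starting at x. The elements of the lift have the prescribed types and satisfy the corresponding Good⁰ predicates.

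For a walk π = b₀ … b_s in B, let π(x₀,x_s) abbreviate the conjunction of the atoms Good_{b_j}(x_j) and E(x_j,x_{j+1}), with fresh inner variables. For a word u = a₁ … a_s, let u(y₀,y_s) abbreviate the conjunction of a_j(y_{j−1}) and f(y_{j−1},y_j), for 1 ≤ j ≤ s.

The remaining rules use the familiar fact that recursion combined with functional dependencies leads to undecidability (cf. [6]). There is one Step rule for each i ∈ I.

```
Sol(x)  ← g(x,y), h(x,y), Step(x)
Step(x) ← n(x,x'), g(x,y), u_i(y,y'), g(x',y'),
                   h(x,w), v_i(w,w'), h(x',w'), Rest(x')
Rest(x) ← Step(x)
Rest(x) ← g(x,y), h(x,y), ⊣(y).
```

The query predicate is defined by a single rule. Its body consists of the pattern of the frame and the atoms **root**(x_z), E(x_{p₀},y), and [λ₀ ▷ Sol](y).

**Lemma 11.** *If the PCP instance is solvable, then there is a witness.*

*Proof.* Let i₁, …, i_r be a solution with common word a₁ … a_s. On the set V = {x₀, …, x_r, y₀, …, y_s}, define four partial maps:

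- n maps x_j to x_{j+1};
- f maps y_j to y_{j+1};
- g maps x_j to y_l, where l is the total length of the first j chosen u-words;
- h is defined like g, using the v-words.

These maps are injective, as the words are non-empty. Extend each of them to a permutation of V.

Add to the frame, rooted at z, a vertex (v,b) of type b for each v ∈ V and each vertex b of B. For an edge bb′ of the spanning tree, join (v,b) to (v,b′). For the oriented non-tree edge bb′ of a walk π ∈ {f,g,h,n}, join (v,b) to (π(v),b′). The walk π then leads from (v,o) to (π(v),o). Give (y_{j−1},o) the letter a_j, and give (y_s,o) the letter ⊣.

For each i, attach a path of λᵢ-coloured vertices to pᵢ. This path has one vertex for each (v,b) with i ∈ J(b), and that vertex is joined to (v,b).

All vertices (v,b) have degree d, and the vertices with lead colours have degree at most 3. The ports have degree 3, except for those pᵢ with 3 ≤ i ≤ d−1. These have degree 4 and exist only if d ≥ 4. By Lemma 9(i), the graph belongs to 𝒞.

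There are no conflicts, and each (v,b) satisfies Good_b. The vertex (x₀,o) satisfies Sol and is adjacent to the λ₀-path. Hence Q₁ is true. ∎

**Lemma 12.** *If there is a witness, then the PCP instance is solvable.*

*Proof.* Fix a witness and a match of the rule for the query predicate. The match embeds the frame, which we identify with its image. In particular, z is the root.

Consider the subgraph of the Gaifman graph induced by the elements that have a type or a lead colour. Let U be its component containing the λ₀-walk of the match. Then U avoids the frame, is adjacent to p₀, and contains an element x₀ satisfying Sol. Every element with a type or lead colour that is adjacent to U belongs to U.

*Claim 1. If y is adjacent to U and satisfies Port_i, then y = pᵢ.*

Suppose that y ≠ pᵢ. As y has the colour pᵢ, it lies outside the frame.

First let i ≥ 2, so that y is adjacent to z. There is a fan at z. It uses the edges to p₂, …, p_d, the path through z′ to p₁, and a path through y and U to p₀. This contradicts Lemma 9(ii).

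Since x₀ satisfies Good_o, some element of U satisfies Lead_d. By the case just proved, U is adjacent to p_d.

Now let i ∈ {0,1}. Then y is adjacent to a z′-coloured neighbour y′ of z. If y′ ≠ z′, then y′ lies outside the frame, and we obtain a fan at z as before, with the last path running through y′, y, and U. If y′ = z′, there is a fan at z′. It uses the edges from z′ to ports, the path through z to p₂, and a path through y and U to p_d. Both cases contradict Lemma 9(ii).

*Claim 2. Let b and b′ be adjacent in B. If x ∈ U satisfies Good_b, then at most one neighbour of x satisfies Good_{b′}.*

Suppose that y and y′ are two such neighbours. Lift the four paths of Lemma 10, starting at x. Route one of the two paths through b′ via y, and the other via y′. Since types conflict and y ≠ y′, the four lifts share only x.

For i = 0, …, 3, extend the lift that ends at number i by a λᵢ-coloured path witnessing Lead_i. For i = 4, …, d, use such a path starting next to x itself. By Claim 1, the path of colour λᵢ ends next to pᵢ. Lead colours conflict with each other and with types, so we obtain a fan at x. This contradicts Lemma 9(ii).

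By Claim 2, the conjunctions f, g, and h define partial functions on U. The derivation of Sol(x₀) provides indices i₁, …, i_r with r ≥ 1, elements x₁, …, x_r, and an element y = g(x₀) = h(x₀).

Iterating f leads from g(x_{j−1}) to g(x_j) and reads the word u_{i_j}. Moreover, g(x_r) has the letter ⊣. Thus, iterating f from y reads u_{i₁} … u_{i_r} ⊣. The same argument for h shows that it also reads v_{i₁} … v_{i_r} ⊣. Each element has at most one letter and ⊣ ∉ Γ, so the two words coincide. ∎

In both subsections, the frame is a fixed finite graph, and the queries are computable from the PCP instance. Lemmas 7, 8, 11, and 12 therefore prove Theorem 1. ∎

## B 2EXPTIME-Hardness: Proof of Proposition 2

The following problem is 2EXPTIME-hard [7]: given n in unary and an alternating Turing machine that stays within 2ⁿ cells, does the machine accept the empty input? We may assume that every non-halting configuration has a 0-successor and a 1-successor.

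Write configurations as words of length 2ⁿ, with the state included in the symbol at the head position. For e ∈ {0,1}, a function δ_e computes a cell's symbol in the e-successor from the *triple* formed by the cell and its two neighbours. A border symbol stands in for a missing neighbour.

**The query Q₁.** We describe a family of subcubic trees in which every node is labeled with its role.

A *configuration node* declares a state, which must not be rejecting. One of its children is the top of a *cell tree*. If the state is not accepting, it has a second child, a *fork*. The children of the fork are configuration nodes marked as 0- or 1-successors. Both are present for a universal state, and one is present for an existential state.

A cell tree is a complete binary tree of height n with each edge subdivided once. At each of the n levels, a branch thus passes through an upper and a lower node. For bit 0, the upper node is labeled A and the lower node is labeled B. For bit 1, the labels are exchanged.

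Each leaf carries a triple. If its middle symbol contains a state, this must be the declared state. In the cell tree of the topmost configuration node, the middle symbols spell the initial configuration.

The binary relations are **child** and its reflexive symmetric closure **near**.

These trees are exactly the expansions of a query Q₁ of polynomial size. Its intensional predicates record a node's role, declared state, and level, whether the node belongs to the initial configuration, and whether it lies on the leftmost branch. Each rule lists a node's labels, its children, and the corresponding **child** and **near** facts.

**The query Q₂.** This is a union of conjunctive queries that detect the following errors.

1. The first or last leaf of a cell tree lacks the appropriate border symbol, or the triples of two consecutive leaves disagree on their overlap.
2. A leaf x, and the leaf y with the same address in an e-successor, are such that the middle symbol of y differs from the value of δ_e on the triple of x.

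Consecutive leaves are reached from their last common ancestor by bit sequences 01…1 and 10…0. So polynomially many conjunctive queries describe the first kind of error.

For the second kind, a query spells out the paths from the configuration node to x and to y, using **child** atoms and labels. For each level i, it has variables aᵢ and bᵢ for the A-node and the B-node of that level on the branch of x. They are identified by their labels and by being **near** both the upper and the lower node. Variables a′ᵢ and b′ᵢ are defined in the same way for y.

Let Dᵢ be the distance between the two upper nodes at level i, which depends only on i. If the two bits at this level are β and β′, then

dist(aᵢ, b′ᵢ) = Dᵢ + 1 + β − β′ and dist(bᵢ, a′ᵢ) = Dᵢ + 1 − β + β′.

Hence β = β′ iff both distances are at most Dᵢ + 1. This is expressed by two chains of Dᵢ + 1 **near** atoms. So Q₂ has polynomial size.

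By induction from the topmost configuration node, the error-free expansions of Q₁ encode exactly the accepting computation trees. Such an expansion is a counterexample to Q₁ ⊆ Q₂ over 𝒞. Conversely, some expansion maps homomorphically into any given counterexample, and this expansion is error-free. Thus Q₁ ⊄ Q₂ iff the machine accepts. As 2EXPTIME is closed under complement, the proposition follows. ∎

## C Upper Bounds: Proof of Proposition 3

We use three results on finite ordered labeled trees with the predicates first-child, next-sibling, child, root, leaf, and last-sibling.

- The QCP for mDatalog on these trees belongs to EXPTIME, with the alphabet given as part of the input [11, Theorem 3].
- Every MSO query on these trees is expressible in mDatalog [13].
- Every mDatalog program on these trees can be transformed, in linear time, into one whose rules each concern a single node, or two nodes related by first-child or next-sibling [13, Theorem 5.2].

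### C.1 From structures to trees

A *k-code* is an ordered tree T in which each node v is labeled with a set N_v ⊆ {1, …, k} of *names* and at most one fact over N_v. It describes a structure 𝒜_T. The elements of 𝒜_T are the pairs (v,i) with i ∈ N_v, where (v,i) and (v′,i) are identified whenever v and v′ are adjacent. The facts are read off the labels.

A tree decomposition with bags of size at most k gives a k-code, after inserting nodes for the intersections of adjacent bags and for the facts. A path decomposition gives a code that is a path.

**Lemma 13.** *Let Q be a Boolean query with m rules, and let s bound the length of its rules and the size of the schema. In time polynomial in m·2^{poly(k,s)}, we can construct an mDatalog query Qᵏ on trees that is true in a k-code T iff Q is true in 𝒜_T.*

*Proof.* For each intensional predicate P and each name i, a predicate Pᵢ(v) expresses that the element named i at v satisfies P.

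We also use predicates M_{r,X,f}. Here r is a rule, X is a set of its body atoms, and f is a partial map from its variables to names. The fact M_{r,X,f}(v) expresses that X is satisfied by an assignment that maps each y ∈ dom(f) to the element named f(y) at v.

The new program performs the following inferences. Each inference also tests that the names in its conclusion are present at the node concerned.

1. Derive M_{r,∅,f}(v). Derive M_{r,{R(ȳ)},f}(v) if v carries the fact R(f(ȳ)). Derive M_{r,{P(y)},f}(v) from P_{f(y)}(v).
2. Derive M_{r,X∪Y,f}(v) from M_{r,X,f}(v) and M_{r,Y,f}(v), if all variables shared by X and Y belong to dom(f).
3. Derive M_{r,X,f′}(v′) from M_{r,X,f}(v), if v′ equals or is adjacent to v, and every variable of X in dom(f′) also belongs to dom(f) and has the same name under both maps.
4. Derive Pᵢ(v) from M_{r,X,f}(v), if X is the whole body of r, the head of r is P(y), and f(y) = i.

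All these inferences are sound. For completeness, we use induction on derivations in 𝒜_T. Suppose that r is applied with an assignment β, and that its head element has the name i at a node u.

Regard T as rooted at u, and assign each body atom to a node where it is witnessed. Let X_v be the set of atoms assigned to the subtree at v. Let f_v name all variables whose β-values are present at v. The nodes containing a given element form a connected set. Therefore, the side conditions of inferences 2 and 3 hold when we derive M_{r,X_v,f_v}(v) bottom-up. Inference 4 then gives Pᵢ(u).

Finally, Qᵏ is true if Pᵢ holds at some node, for the query predicate P and some name i. For each rule r, the numbers of labels, of sets X, and of maps f are at most 2^{poly(k,s)}. This gives the time bound. ∎

For rooted structures, we reserve the additional name 1 for the root. We allow only labels that contain this name and carry no fact **root**(i) with i ≠ 1. We add to Q₁ᵏ the test that **root**(1) occurs.

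### C.2 Finishing the proof

**Bounded treewidth.** Choose a constant k such that all rooted structures over 𝒞 have k-codes. The Gaifman graph of 𝒜_T depends only on the shape of T, the sets N_v, and the sets of names occurring in the facts. These labels range over a fixed alphabet.

Membership in Forb(ℋ) is MSO-definable, and hence is an MSO property of such codes [9]. So it is tested by a fixed mDatalog query, which we conjoin to Q₁ᵏ. We obtain an instance of the QCP on trees of exponential size. By [11], it can be solved in doubly exponential time.

**All graphs.** Let 𝒜 be a rooted counterexample, and take an expansion of Q₁ with a homomorphism to 𝒜. Identify all its elements that are mapped to the root, and make the resulting element the root. If there are none, add an isolated root.

This structure satisfies Q₁ and maps to 𝒜, so it is again a counterexample. It has a tree decomposition whose bags consist of the root and the variables of one rule. Thus we can use codes with k linear in the size of Q₁, and no membership test is needed. Lemma 13 again yields an instance of exponential size.

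**Bounded pathwidth.** Proceed as for bounded treewidth, but consider only codes that are paths. Normalise both programs so that each rule concerns one position or two consecutive positions, and let them derive their answer at the first position. Guess the code position by position, together with the following data:

- a set of facts for the second program that is closed under its rules and omits its answer fact;
- a set of facts for the first program that contains its answer fact;
- for each two consecutive positions, a linear order on the facts of the first program guessed there.

Check that successive orders agree on their common position, and that each guessed fact of the first program follows by a rule from smaller facts and extensional facts.

Linear orders that agree in this way along a path extend to a common linear order. So suitable data exist iff the first query is true and the second is false. Only three positions need to be stored at any time. The procedure therefore runs in nondeterministic exponential space, and Savitch's theorem gives the EXPSPACE bound. ∎

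## D Omitting the Root: Proof of Theorem 5

### D.1 Classes closed under 1-sums

A class as in Theorem 5(a) contains all trees, so hardness follows from Proposition 2.

For the upper bound, consider all rules obtained from a rule of Q₁ by identifying variables, including the rule itself. Keep those whose bodies have their Gaifman graph in 𝒞, and call the resulting query Q′₁. It can be computed in exponential time, and its rules are no longer than those of Q₁.

Since 𝒞 is closed under subgraphs, Q′₁ is equivalent to Q₁ on structures over 𝒞. Moreover, the Gaifman graph of an expansion of Q′₁ is built from the graphs of rule bodies by 1-sums, and so belongs to 𝒞. The following statements are therefore equivalent:

- Q₁ ⊆ Q₂ holds on all structures over 𝒞;
- all expansions of Q′₁ satisfy Q₂;
- Q′₁ ⊆ Q₂ holds on all structures with k-codes, where k is the maximum number of variables in a rule of Q₁.

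By Lemma 13 and [11], the last statement can be tested in doubly exponential time. ∎

### D.2 Surfaces other than the sphere

Let 𝕊 be a connected closed surface with Euler characteristic χ ≤ 1. Let X be the graph of a simplicial triangulation of 𝕊, with n vertices and m = 3(n − χ) edges. Then X is connected. It is not planar, since m > 3n − 6.

**Lemma 14.** *If G embeds in 𝕊 and contains a copy of X, then contracting this copy to one vertex yields a planar graph.*

*Proof.* Consider the induced embedding of the copy. Each face is bounded by at least three edge sides, so there are at most 2m/3 faces. Each face has Euler characteristic at most 1, with equality only for an open disc. These characteristics sum to χ − n + m = 2m/3. Hence all faces are open discs.

Collapsing the copy to a point therefore turns 𝕊 into a union of spheres that meet in this point. The contracted graph is a 1-sum of planar graphs, and thus planar. ∎

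Given a PCP instance, take the query Q₁ and the conflicts of Appendix A.2 for the class of planar graphs, which omits the subcubic graph K₃,₃.

Give one vertex v of X the frame colour z. Give each other vertex a new colour of its own, which conflicts with all other colours. Obtain a root-free query Q′₁ from Q₁ by replacing **root** with an intensional predicate Root, defined by

```
Root(x_v) ← the pattern of X.
```

Let Q′₂ detect the old and new conflicts.

Suppose that the instance is solvable. Take the planar witness of Lemma 7, and identify its root with the vertex v of a coloured copy of X. The planar graph can be drawn inside a face of X incident with v. So the resulting structure embeds in 𝕊. It satisfies Q′₁ and has no conflicts.

Conversely, let 𝒜 be a structure whose Gaifman graph embeds in 𝕊, which satisfies Q′₁ and has no conflicts. The pattern of X has at least one match in 𝒜. Each match is injective, because the colours of X conflict pairwise.

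Fix the image X₀ of one match. Every other image meets X₀. Otherwise it would survive the contraction of X₀, contradicting Lemma 14 and the non-planarity of X. Thus the union R of all images is connected, and contracting R yields a planar graph.

The only old colour that occurs on R is z. Contract R to a single element, give this element the colour z alone, and declare it the root. We obtain a rooted planar structure without conflicts. The contraction preserves E and the old colours, and maps every element satisfying Root to the root. Hence Q₁ is true in this structure. By Lemma 8, the PCP instance is solvable.

So Q′₁ ⊆ Q′₂ holds on the graphs embeddable in 𝕊 iff the instance has no solution. This proves Theorem 5(b). ∎
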